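# Critical windows as a clock: serial computation in accurate diffusion models

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the steps of a diffusion sampler can perform serial computation when its network is both shallow and an accurate denoiser. Liu (2025) and Liu et al. (2025) argued that they cannot, because an accurate sampler converges so quickly that it collapses to a constant-depth circuit. That argument holds the dimension of the data fixed.

We show that the barrier disappears when the dimension may grow. Any $T$-stage computation of size $n$ can be encoded as a distribution on a hypercube of dimension $\mathrm{poly}(n)$. At every noise level, a threshold circuit of depth $O(1+\log T/\log\log n)$ computes the denoiser of this distribution to $L^2$ error $2^{-n}$. The ordinary DDPM sampler then carries out the computation, and in particular solves $\mathsf P$-complete problems. If coordinates may have different scales, constant depth and $T+1$ steps suffice, which gives an exact characterization of accurate $N$-step diffusion models. Constant depth also suffices for masked diffusion.

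The construction gives each stage of the computation its own critical window. Channel polarization lets us fit polynomially many disjoint windows into a constant range of noise levels.

## 1 Introduction

A transformer of fixed depth can be simulated in $\mathsf{TC}^0$, the class of constant-depth, polynomial-size threshold circuits (Merrill and Sabharwal, 2023). Run autoregressively with a chain of thought, it can nevertheless perform any polynomial-time computation (Merrill and Sabharwal, 2024; Li et al., 2024). This is compatible with its training objective, since the next line of a computation is easy to predict from the earlier lines.

Diffusion models also call a shallow network many times, but their training objective appears to get in the way. Liu (2025) showed that an unconstrained network lets the sampler simulate a Turing machine, whereas a $\mathsf{TC}^0$ network that computes an exact score confines it to $\mathsf{TC}^0$. That paper conjectured that the limitation extends to scores that are merely good. Liu et al. (2025) built on the argument to conclude that diffusion models cannot solve inherently serial problems. Both works use convergence bounds whose step count grows with the (intrinsic) dimension. They therefore leave open the case in which the sample grows with the problem, as a proof or a video does.

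There is a simple reason to expect the barrier to persist. The optimal denoiser at pure noise returns the mean of the data. If the samples display the answer, an accurate network must already know it on the first call. Adding the intermediate steps to the sample does not help, because the forward process corrupts them together with the answer. This leads to our question:

> *Can a diffusion sampler perform inherently serial computation if its network is shallow **and** nearly optimal at every noise level?*

We answer it affirmatively. We first describe the construction informally; Section 3.2 has the definitions.

### 1.1 General framework

We build on the analysis of critical windows by Li and Chen (2024). They identify two thresholds for a sub-mixture of the data. Above one noise level, it cannot be told apart from a larger sub-mixture containing it. Below another, that larger sub-mixture is separated from the remaining data, and the score behaves as if the remaining data were absent. For hierarchical mixtures, they conclude that the sampler descends a tree by making one decision per window.

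We use this picture to design distributions. Each node of our tree is a partial transcript of a computation. At a given noise level, separation lets the network *read* the decisions already made. Indistinguishability lets it *ignore* the decisions still to come. Only the current decision has to be computed, and that takes one step of the computation.

**Locks.** We encode each bit of the transcript by a random block of coordinates, which we call a lock. A lock hides its bit almost perfectly before its window and reveals it almost perfectly afterwards. Successive stages use locks with successive windows. The main difficulty is to make the windows narrow while keeping the posterior mean easy to compute *inside* them, which is where the sampler does its work.

### 1.2 Our contributions

In the statements below, a computation has size $n$ and consists of $T\le n$ constant-depth stages, which may be random. "Accurate" means $L^2$ error at most $2^{-n}$ at every noise level.

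**Serial computation on binary data.** Our main result uses isotropic Gaussian noise and data with entries $\pm1$.

**Theorem 1** (Informal, see Theorem 10). *The transcript of any such computation can be encoded as a distribution on $\{\pm1\}^{\mathrm{poly}(n)}$ that has an accurate denoiser of depth $O(1+\log T/\log\log n)$. DDPM with this denoiser samples the distribution in polynomially many steps. Each bit of the transcript is a parity of the sample.*

Networks of sublogarithmic depth therefore solve every problem in $\mathsf P$, and networks of constant depth solve every problem in $\mathsf{NC}$.

**Steps are worth as much as depth.** Allowing different scales gives a tight result.

**Theorem 2** (Informal, see Theorem 8 and Corollary 12). *For data in $[-1,1]^{\mathrm{poly}(n)}$, an accurate constant-depth denoiser and $T+1$ steps suffice. Accurate $N$-step diffusion models with constant-depth networks decide exactly the languages that have polynomial-size threshold circuits of depth $O(N)$.*

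One obtains the same class with no accuracy requirement at all.

**Masked diffusion.** For the discrete process used in language models, constant depth needs no separation of scales.

**Theorem 3** (Informal, see Theorem 11). *With a vocabulary of polynomial size, the transcript can be generated by masked diffusion with an accurate constant-depth denoiser and a uniformly random unmasking order.*

Section 7 shows what remains of the barrier in high dimension. Serial computation is impossible if the answer is a low-degree function of the sample. It is also impossible if the network must be accurate on all inputs and every sample must be correct.

## 2 Related work

**Comparison to Liu (2025) and Liu et al. (2025).** These are the closest works. Our results are consistent with their theorems in fixed dimension. We show that the conclusion does not extend to growing dimension unless $\mathsf{TC}^0=\mathsf{P/poly}$. The Turing machine simulation of Liu (2025) uses a network that is not required to match any score, whereas ours has exponentially small excess risk. Acuaviva et al. (2026) separate autoregressive video generation from joint denoising with a fixed number of steps. We let the number of steps grow and choose the representation of the data.

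**Comparison to Li and Chen (2024).** The two-threshold argument and the view of diffusion as a hierarchical sampler are theirs; Li, Karan and Chen (2025) extend the argument to other generative processes. Their mixture trees separate the levels by scale, and have height $O(\sqrt{\log R})$ for means of norm $R$. Our binary construction has polynomial height at a single scale. The observation that decreasing scales induce an order of generation is also familiar in practice (Dieleman, 2024), and it underlies our Theorem 8.

**Query lower bounds.** Anari, Gao and Rubinstein (2024) use blocks of random linear codes with staggered rates to bound the parallelism of sampling from a counting oracle. Our staggered locks are similar in spirit. Chen and Wang (2026) use narrow critical windows to bound the number of forward passes needed by several kinds of diffusion. These results treat the model as an oracle. Here the denoiser must itself be a small, shallow circuit.

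**Expressivity of diffusion models.** Svete and Sabharwal (2025) and Jiang, Haghtalab and Chen (2025) simulate chains of thought with masked diffusion by controlling which positions are unmasked. Their networks only need to be correct along that order, and other orders can pose much harder prediction problems (Kim et al., 2025). Montanari and Vu (2025) give evidence that a distribution can be easy to sample and hard to denoise. By Theorem 1, every efficiently samplable distribution on bit strings is the image, under parities, of one that is easy to denoise.

**Coding and secret sharing.** Our locks are assembled from known parts. They are formula-based secret sharing schemes (Benaloh and Leichter, 1988) whose formulas come from polar codes (Arıkan, 2009). Selecting a polarized channel that is good at one noise level and bad at another is the idea behind the wiretap codes of Mahdavifar and Vardy (2011). Polynomial rates of polarization are due to Hassani, Alishahi and Urbanke (2014) and Guruswami and Xia (2015). Our error reduction follows Valiant (1984), and the masked construction uses the scheme of Shamir (1979).

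## 3 Technical preliminaries

### 3.1 Diffusion and circuit basics

**Diffusion models.** We index the forward process by its signal-to-noise ratio (SNR) $s\ge0$. For data $X\in\mathbb R^d$ and an independent Brownian motion $W$, set
$$Y_s=sX+W_s,\qquad m(y,s)=\mathbb E[X\mid Y_s=y].$$
The Ornstein–Uhlenbeck process at time $t$ has the law of $Y_s/\sqrt{s(1+s)}$ with $s=1/(e^{2t}-1)$, and its score is an affine function of $m$. For $s<s'$, one can obtain $Y_s$ from $Y_{s'}$ by rescaling and adding independent noise.

A denoiser $\widehat m$ is **$\varepsilon$-accurate** if
$$(1+s)\,\mathbb E\|\widehat m(Y_s,s)-m(Y_s,s)\|^2\le\varepsilon^2\qquad\text{for all }s\ge0 .$$
The factor $1+s$ makes this a bound on the excess risk of both data prediction and noise prediction. When the data depend on a prompt, we require the bound for every prompt.

Fix a schedule $0=u_0<\dots<u_N$ with steps $\tau_i=u_{i+1}-u_i$. In these coordinates the DDPM sampler (Ho et al., 2020) is
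$$\widehat Y_0=0,\qquad \widehat Y_{i+1}=\widehat Y_i+\tau_i\,\widehat m(\widehat Y_i,u_i)+\sqrt{\tau_i}\,g_i,\qquad g_i\sim\mathcal N(0,\mathrm{Id}).\tag{1}$$
The following bound is of a standard type (Benton et al., 2024; Reeves and Pfister, 2025). Appendix A.1 has a proof.

**Lemma 4.** *Let $X$ take at most $2^d$ values in $[-1,1]^d$, and let $\widehat m$ be $\varepsilon$-accurate. If $\tau_i\le\kappa(1+u_i)$ for all $i$, where $\kappa\le1$, then*
$$\mathrm{TV}(Y_{u_N},\widehat Y_N)\le\sqrt{\kappa d+\varepsilon^2\ln(1+u_N)} .$$

**Networks.** A network is a threshold circuit of size $\mathrm{poly}(n)$, where $n$ is sufficiently large. Circuit families are non-uniform. A network reads real inputs in fixed point with $\mathrm{poly}(n)$ bits, and its outputs and the schedule have the same format. Our networks use $s$ only through comparisons with fixed thresholds, so they are defined for all real $s$.

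Comparison, integer division, and sums and products of polynomially many integers of polynomial length all have constant-depth networks (see Hesse, Allender and Barrington, 2002). By Taylor expansion, so does $e^z$ for $|z|\le\mathrm{poly}(n)$, to $\mathrm{poly}(n)$ bits.

### 3.2 Main framework: staged models and locks

**Definition 1.** A *staged model* with $T\le n$ stages and depth $D$ maps a prompt $w\in\{\pm1\}^n$ to a random transcript $b=(b^1,\dots,b^T)$, where $b^j\in\{\pm1\}^n$. Given $b^{<j}$, the bits of $b^j$ are independent. Their mean vector $\pi^j(w,b^{<j})\in[-1,1]^n$ is computed by a network of depth $D$. The model is *Boolean* if all means lie in $\{-1,0,1\}$.

Layered circuits with random inputs are Boolean staged models. An autoregressive model over bits is a staged model that uses one bit per stage.

Fix an error parameter $\delta\le1/16$ and put $\lambda=\lceil4\ln(1/\delta)\rceil$, so that $e^{-\lambda/2}\le\delta^2$.

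**Definition 2.** Let $P^+,P^-$ be distributions on $\{\pm a\}^\ell$, where $a\in(0,1]$ is the *amplitude*. For $\pi\in[-1,1]$, write $P^\pi=\frac{1+\pi}2P^++\frac{1-\pi}2P^-$. The pair is a *$\delta$-lock with window $[s_-,s_+]$* if the following hold.

* **(L1)** For every coordinate $e$, the laws of $(X_e,Y_{s_-})$ under $P^+$ and $P^-$ are within $\delta$ in total variation.
* **(L2)** A network $\mathsf{Open}$ satisfies $\Pr_{X\sim P^b}[\mathsf{Open}(Y_s,s)\ne b]\le\delta$ for $b=\pm1$ and all $s\ge s_+$.
* **(L3)** A network $\mathsf{Den}$ with outputs in $[-a,a]^\ell$ satisfies $\mathbb E\,\big|\mathsf{Den}_e(Y_s,\pi)-\mathbb E[X_e\mid Y_s]\big|\le a\delta$ for every $e$, whenever $X\sim P^\pi$ and $sa^2\le\lambda$.

The *depth* of the lock is the larger of the depths of the two networks.

Condition (L1) includes one clean coordinate because we need the denoiser, as well as the noisy sample, to be insensitive to the bit. Any interval that contains a window is also a window.

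**The encoded distribution.** Take $s_0<s_1<\dots<s_T$ and, for each stage $j$, a lock with window $[s_{j-1},s_j]$. To sample from $p_w$, draw a transcript and replace each bit $b^j_i$ by an independent block from the distribution $P^{b^j_i}$ of lock $j$. There are $nT$ blocks, and $d$ denotes their total length.

## 4 Master theorem for consecutive windows

At SNR $s$, call stage $j$ *active* if it is the first stage with $s\le s_j$. If $s>s_T$, stage $T$ is active. Our denoiser $\widehat m$ works as follows.

1. Apply $\mathsf{Open}$ to all blocks before the active stage $j$, obtaining $\widehat b^{<j}$.
2. Assign a prior mean $\pi$ to each block. It is the decoded bit in earlier stages, the corresponding entry of $\pi^j(w,\widehat b^{<j})$ in stage $j$, and $0$ in later stages.
3. On a block $y$ of amplitude $a$, output $\mathsf{Den}(y,\pi)$ if $sa^2\le\lambda$, and $a\,\mathrm{sign}(y)$ otherwise.

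All values of $j$ can be handled in parallel and the right one selected. If the locks have depth $H$, then $\widehat m$ is a network of depth $D+2H+O(1)$.

**Theorem 5.** *For every prompt $w$, the denoiser $\widehat m$ is $\varepsilon$-accurate for $p_w$, with $\varepsilon^2=14(1+\lambda)\,d\,nT\delta$.*

*Proof.* Fix $s$, write $Y=Y_s$, and let $j$ be the active stage. Fix a coordinate $e$, of amplitude $a$. It suffices to show that
$$(1+s)\,\mathbb E(\widehat m_e-m_e)^2\le14(1+\lambda)nT\delta.\tag{2}$$

Suppose first that $sa^2>\lambda$. Since $m_e$ is a conditional mean,
$$\mathbb E(\widehat m_e-m_e)^2\le\mathbb E(\widehat m_e-X_e)^2\le4a^2e^{-sa^2/2}.$$
We have $(1+s)a^2\le1+sa^2$, and $(1+\sigma)e^{-\sigma/2}$ decreases for $\sigma\ge1$. So the left side of (2) is at most $4(1+\lambda)\delta^2$.

Now suppose that $sa^2\le\lambda$. Define
$$\psi(Y)=\mathrm{sign}(m_e-\widehat m_e),\qquad G=\psi(Y)\,(X_e-\widehat m_e).$$
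Then $G$ is a function of $(X_e,Y)$, with $|G|\le2a$ and $\mathbb EG=\mathbb E|m_e-\widehat m_e|$.

*Later stages can be ignored.* Let $Q$ be the experiment in which the bits of all stages after $j$ are replaced by independent fair bits before encoding. Given the transcript, the blocks are independent. If there is a later stage, then $s\le s_j$. By (L1) and data processing, changing one later bit therefore changes the conditional law of $(X_e,Y)$ by at most $\delta$ in total variation. Hence
$$|\mathbb EG-\mathbb E_QG|\le4a\,nT\delta .$$

*Earlier stages can be read.* Let $\widetilde m$ be the output obtained by using $b^{<j}$ in place of $\widehat b^{<j}$. If there is an earlier stage, then $s>s_{j-1}$. By (L2), $\widetilde m=\widehat m$ except with $Q$-probability $nT\delta$. Hence
$$\mathbb E_QG\le\mathbb E_Q[\psi(Y)(X_e-\widetilde m_e)]+2a\,nT\delta .$$

*What remains is a product distribution.* Under $Q$ and conditionally on $b^{<j}$, all blocks are independent. Each has law $P^\pi$, where $\pi$ is exactly the prior that $\widetilde m$ assigns to it. So $\mathbb E_Q[X_e\mid Y,b^{<j}]$ is the posterior mean appearing in (L3), and the last expectation is at most $a\delta$.

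Together these give $\mathbb E|m_e-\widehat m_e|\le7a\,nT\delta$. Since $|m_e-\widehat m_e|\le2a$ and $(1+s)a^2\le1+\lambda$, inequality (2) follows. ∎

## 5 Instantiating the master theorem

### 5.1 Copying and splitting

The *bare bit* encodes $b$ by the single coordinate $ab$. From any encoding we form new ones in two ways.

* $\mathrm{copy}_k$ encodes $b$ independently $k$ times.
* $\mathrm{split}_k$ draws uniform bits $b_1,\dots,b_k$ subject to $b_1\cdots b_k=b$, and encodes each one independently.

A *formula encoding* is obtained from the bare bit by a sequence of these operations. By induction, $X/a$ is uniform on a subgroup $C^+$ of $\{\pm1\}^\ell$ when $b=1$, and on a coset $C^-$ when $b=-1$. Also by induction, $b$ is the product of the signs of a fixed set of coordinates.

For a fair bit $b$, let $\theta=\mathbb E[b\mid Y_s]$ and define
$$A=\mathbb E|\theta|,\qquad Z=\mathbb E\sqrt{1-\theta^2},\qquad I=I(b;Y_s)\ \text{ in bits}.$$
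Here $A$ is the total variation distance between the two conditional laws of $Y_s$, and $Z$ is their Bhattacharyya coefficient. By data processing, $Z$ is nonincreasing in $s$. The bare bit has $A\le a\sqrt s$ and $Z=e^{-sa^2/2}$.

The next lemma collects standard facts from polar coding. It and Lemma 7 are proved in Appendices A.2 and A.3.

**Lemma 6.** *Every formula encoding satisfies $1-Z\le I\le A\le\sqrt{1-Z^2}$. With primes denoting values after an operation:*

1. *For $\mathrm{copy}_k$, we have $Z'=Z^k$ and $A'\le kA$.*
2. *For $\mathrm{split}_k$, we have $Z'\le kZ$ and $A'=A^k$. If one clean coordinate is revealed along with $Y_s$, the total variation distance is still at most $A^{k-1}$.*
3. *For $\mathrm{split}_2$, we have $Z\sqrt{2-Z^2}\le Z'\le Z(2-Z)$.*
4. *The values of $I'$ for $\mathrm{copy}_2$ and $\mathrm{split}_2$ average to $I$.*

**Lemma 7.** *Consider a formula encoding built from $h$ operations of arity two followed by $O(1)$ operations of any arity. Let $a$ be a power of two, let $\ell$, $\log(1/a)$ and $\log(1/\delta)$ be at most $\mathrm{poly}(n)$, and let $\ell\delta\le1/8$. If (L1) holds at $s_-$ and $Z\le\delta/2$ at $s_+$, then the encoding is a $\delta$-lock with window $[s_-,s_+]$ and depth $O(1+h/\log\log n)$.*

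*Moreover, $\mathsf{Open}$ decodes from the signs of $y$ when $sa^2>\lambda$. Whenever $\|ay\|_\infty\le2\lambda$, each output of $\mathsf{Den}$ is within $a\delta/2$ of the exact posterior mean.*

### 5.2 Data with several scales

Splitting a bare bit once gives the encoding $a(r,rb)$, where $r$ is a fair sign. By Lemmas 6 and 7, it is a constant-depth $\delta$-lock with window $[\delta^2/a^2,\ \lambda/a^2]$. Changing $a$ moves the window.

**Theorem 8.** *Every staged model of depth $D$ has an encoding $p_w$ on $[-1,1]^{2nT}$ with a $2^{-n}$-accurate denoiser of depth $D+O(1)$. Each bit of the transcript is the product of the signs of two coordinates. If the model is Boolean, then the sampler (1) with a geometric schedule of $T+1$ steps satisfies*
$$\mathrm{TV}\big(\mathrm{sign}(\widehat Y_{T+1}),\ \mathrm{sign}(X)\big)\le2^{-n},\qquad X\sim p_w .$$

*Proof sketch, see Appendix A.4.* We give stage $j$ amplitude $\Lambda^{-j/2}$ for a large $\Lambda$, and take $u_j=\Lambda^j$. Accuracy follows from Theorem 5. When the sampler reaches $u_j$, the blocks of stage $j$ hold almost pure noise, and the earlier stages can be read from their signs. One step moves each block of stage $j$ to a valid sign pattern, and later steps reinforce that pattern. ∎

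### 5.3 Binary data

Theorem 8 uses an exponentially large range of SNRs. We now set every amplitude to one and place all the windows in $[1,2]$.

**Lemma 9.** *There is an absolute constant $c>0$ with the following property. Let $1\le s<s'\le2$ and $0<\beta\le\min\{1/4,\ c(s'-s)/3\}$. Then some sequence of $h=O(\log(1/\beta))$ operations from $\{\mathrm{copy}_2,\mathrm{split}_2\}$, applied to the bare bit of amplitude one, has $A\le\beta$ at SNR $s$ and $Z\le\beta$ at SNR $s'$.*

*Proof.* Choose the operations independently and uniformly. At any fixed SNR, consider the potential $\Phi=\sqrt{Z(1-Z^2)}$. By Lemma 6, copying multiplies $\Phi^2$ by $x=Z(1+Z^2)$, and splitting multiplies it by at most $y=(2-Z)(1-Z^2)$. These factors satisfy
$$x+y=2-2Z^2+2Z^3\le2,\qquad xy=Z(2-Z)(1-Z^4)\le\tfrac89 .$$
For the second bound, use $Z(2-Z)\le8/9$ when $Z\le2/3$, and $1-Z^4\le8/9$ otherwise. It follows that
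$$\Big(\frac{\sqrt x+\sqrt y}2\Big)^2\le\frac{2+2\sqrt{8/9}}4<0.99^2 .$$
After $h$ operations, therefore, $\mathbb E\Phi\le0.99^h$.

Call the encoding *open* at a given SNR if $Z\le\beta$, and *shut* if $\sqrt{1-Z^2}\le\beta$. If it is neither, then $\Phi>\beta^{3/2}$. Choose $h=O(\log(1/\beta))$ with $0.99^h\le\beta^{5/2}/2$. By Markov's inequality, with probability at least $1-\beta$ the encoding is open or shut at each of $s$ and $s'$.

Suppose that no sequence is both shut at $s$ and open at $s'$. Then, on the event above, the encoding is open at $s$ or shut at $s'$. In either case Lemma 6 gives $I(s')-I(s)\le\beta$. Hence $\mathbb E[I(s')-I(s)]\le2\beta$.

By part 4 of Lemma 6, this expectation equals $I(s')-I(s)$ for the bare bit. The I-MMSE formula (Guo, Shamai and Verdú, 2005) says that the derivative of mutual information in nats is half the minimum mean-square error. For a fair bit, that error is bounded below on $[1,2]$. So the expectation is at least $c(s'-s)\ge3\beta$ for an absolute constant $c$, a contradiction. Finally, a shut encoding has $A\le\beta$. ∎

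**Theorem 10.** *Every staged model of depth $D$ with $T$ stages has an encoding $p_w$ on $\{\pm1\}^d$, where $d=\mathrm{poly}(n)$, with a $2^{-n}$-accurate denoiser of depth*
$$D+O\Big(1+\frac{\log T}{\log\log n}\Big).$$
*Each bit of the transcript is the product of a fixed set of coordinates. For every schedule with $\tau_i\le\kappa(1+u_i)$ and $\kappa\le1$, the sampler (1) satisfies*
$$\mathrm{TV}\big(\mathrm{sign}(\widehat Y_N),\ p_w\big)\le\sqrt{\kappa d+4^{-n}\ln(1+u_N)}+d\,e^{-u_N/2}.$$

In particular, $\widetilde O(d/\eta^2)$ steps give error $\eta$, for any inverse-polynomial $\eta$.

*Proof.* We first describe how to reduce the error of an encoding. Say that it has *quality* $\gamma$ on $[s_-,s_+]$ if $A\le\gamma$ at $s_-$ and $Z\le\gamma$ at $s_+$. Given quality $1/(4k)$, apply $\mathrm{copy}_k$ and then $\mathrm{split}_{k+1}$. By Lemma 6, the total variation distance at $s_-$ becomes at most $4^{-k}$, even with one clean coordinate revealed. At $s_+$ we get $Z\le(k+1)(4k)^{-k}\le2^{-k}$. So the new quality is $2^{-k}$.

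Let $k_2=Cn$ for a large constant $C$, and let $k_1=\lceil\log_2(4k_2)\rceil$. Set $s_j=1+j/T$. For each $j$, apply Lemma 9 on $[s_{j-1},s_j]$ with
$$\beta=\min\{1/(4k_1),\ c/(3T)\}.$$
This takes $h=O(\log T+\log\log n)$ operations. Reduce the error with $k_1$, and then again with $k_2$.

The resulting encoding has length $\ell=2^hk_1(k_1+1)k_2(k_2+1)=\mathrm{poly}(k_2)$. It satisfies the hypotheses of Lemma 7 with $\delta=2^{1-k_2}$. It is therefore a $\delta$-lock of depth $O(1+\log T/\log\log n)$.

Theorem 5 now gives $\varepsilon^2\le\mathrm{poly}(k_2)\,2^{-k_2}\le4^{-n}$ for large $C$. The sampling bound follows from Lemma 4 and $\Pr[\mathrm{sign}(Y_u)\ne X]\le de^{-u/2}$. ∎

**Remark 1.** The locks depend only on $n$ and $T$, and not on the staged model or the prompt. If inverse-polynomial accuracy is enough, one can take $k_2=O(\log n)$. The network then reads only $O(\log n)$ bits of each coordinate.

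### 5.3 Masked diffusion

In masked diffusion the data are strings of tokens, and $Y_s$ reveals each token independently with probability $s\in[0,1]$. A denoiser outputs a distribution for each position. Its *error* at $s$ is the expected $\ell_1$ distance to the true posterior, summed over positions. The sampler fills the positions one at a time in uniformly random order.

**Theorem 11.** *Every staged model of depth $D$ has an encoding $p_w$ on $\mathbb F_q^d$, with $q,d=\mathrm{poly}(n)$, in which each bit of the transcript is a fixed linear form. It has a denoiser of depth $D+O(1)$ whose error is at most $2^{-n}$ for all $s$. The output of the sampler is within $2^{-n}$ of $p_w$ in total variation.*

The locks are Shamir sharings whose thresholds increase with the stage. The proof is in Appendix A.5.

## 6 Hierarchy of complexity classes

Say that a diffusion model *decides* a language if, for every prompt, a constant-depth network applied to the sampler's output returns the right answer with probability at least $2/3$. Below, $n$ is the length of the prompt. We apply the theorems of Section 5 with a polynomially larger size parameter.

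**Corollary 12.**

1. *Let $2\le N(n)\le\mathrm{poly}(n)$. A language is decided by an $N$-step Gaussian diffusion model with a $2^{-n}$-accurate constant-depth denoiser if and only if it has polynomial-size threshold circuits of depth $O(N)$.*
2. *On binary data and with polynomially many steps, $2^{-n}$-accurate denoisers of depth $O(\log n/\log\log n)$ decide every language in $\mathsf{P/poly}$. Those of constant depth decide every language in $\mathsf{NC}$.*
3. *Unless $\mathsf P\subseteq\mathsf{NC/poly}$, some of the distributions in part 2 cannot be sampled within total variation $1/3$ by any randomized circuit family of polynomial size and polylogarithmic depth that takes the prompt as input.*

*Proof.* A circuit of depth $O(N)$ is a Boolean staged model with $N-1$ constant-depth stages, so Theorem 8 gives one direction of part 1.

For the other direction, the step sizes and network outputs have polynomially many bits, so only polynomially many bits of the accumulated noise affect the networks' inputs. The sampler therefore unrolls into a circuit of depth $O(N)$ whose random inputs are independent of the prompt. Take the majority of $O(n)$ runs, and fix a choice of randomness that works for all $2^n$ prompts. This direction does not use accuracy.

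Part 2 is Theorem 10 with $T=\mathrm{poly}(n)$ and with $T=\mathrm{polylog}(n)$. For part 3, encode the circuit value problem. Every sample from $p_w$ gives its answer as a parity. A sampler of polylogarithmic depth, derandomized as above, would put this $\mathsf P$-complete problem in $\mathsf{NC/poly}$. ∎

Under the same assumption, part 3 rules out distilling these models into a few calls to any shallow network.

## 7 What remains of the barrier

Our binary construction hides the answer in a long parity, and it measures accuracy along the forward process. We now show that neither feature can simply be dropped.

**Low-degree answers.** The argument about the mean in Section 1 extends to all low-degree statistics.

**Proposition 13.** *Let $X\in\{\pm1\}^d$. Let $f$ be a multilinear polynomial of degree $r\ge1$ whose coefficients have absolute sum at most $K$, where $K\ge1$, and put $V=K^2(1+2d)^r$. Given a $(10^{-4}/V)$-accurate denoiser, one can estimate $\mathbb Ef(X)$ to within $0.1$, with probability $0.9$, from $O(V^4)$ non-adaptive calls.*

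The proof is in Appendix A.6. For constant degree, polynomial $K$ and negligible error, a single parallel round of calls therefore recovers the answer.

**Accuracy on all inputs.** Suppose that $X\in\{\pm1\}^d$ and every atom has probability at least $2^{-B}$. Consider the input $y_e=(B+3)2^e$ for $e=1,\dots,d$. The function $\langle x,y\rangle$ has a unique maximizer $x^*$ on the support, and it is smaller by at least $2(B+3)$ at every other atom. The posterior odds against $x^*$ are thus at most $2^Be^{-2(B+3)}<0.01$. Any network that is within $1/2$ of $m$ in each coordinate at this one input reveals $x^*$. If every sample encodes the right answer, one call solves the problem.

## 8 Conclusion

Requiring a shallow network to be an accurate denoiser does not prevent a diffusion sampler from computing serially. Consecutive critical windows give the network what a chain of thought gives a transformer: it can read the earlier stages, and it is not asked to predict the later ones. Whether additional steps add computational power therefore depends on how the data are represented.

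**Limitations and future directions.** For Gaussian noise on binary data, we reach all of $\mathsf P$ with depth $O(\log n/\log\log n)$, but not with constant depth. Constant-depth binary locks with windows of inverse-polynomial width would close this gap. The polynomial overhead in Theorem 10 is large, and we have not optimized it.

We also leave open the case of a network that is exact on all inputs, for data that encode the right answer only with high probability. Finally, our theorems concern what networks can represent. They do not show that training finds these denoisers, or that natural data have this structure.

## A Deferred proofs

### A.1 Proof of Lemma 4

Information is measured in nats here. Let $M(s)=\mathbb E\|X-m(Y_s,s)\|^2$ and $M_i=M(u_i)$. The function $M$ is nonincreasing, and $M(0)\le d$. The I-MMSE formula gives $I(X;Y_s)=\frac12\int_0^sM$, so $\int_0^\infty M\le2d\ln2$.

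Since $Y_s$ is sufficient for $X$ given the path up to time $s$, the process $Y$ is Markov. Given $X$, its $i$th increment has law $\mathcal N(\tau_iX,\tau_i\mathrm{Id})$. The expected KL divergence from its transition to that of (1) is therefore
$$\frac{\tau_i}2\,\mathbb E\|X-\widehat m(Y_{u_i},u_i)\|^2-I(X;Y_{u_{i+1}}\mid Y_{u_i})\ \le\ \frac{\tau_i}2\Big(M_i-M_{i+1}+\frac{\varepsilon^2}{1+u_i}\Big).$$
Summation by parts gives
$$\sum_i\tau_i(M_i-M_{i+1})\le\kappa\sum_i(1+u_i)(M_i-M_{i+1})\le\kappa\Big(M_0+\int_0^\infty M\Big)\le3\kappa d .$$
Since $x\le2\ln(1+x)$ on $[0,1]$, we also have $\sum_i\tau_i/(1+u_i)\le2\ln(1+u_N)$. The chain rule and Pinsker's inequality finish the proof. ∎

### A.2 Proof of Lemma 6

The binary entropy of $(1+\theta)/2$ lies between $1-|\theta|$ and $\sqrt{1-\theta^2}$. This gives $1-Z\le I\le A$. Jensen's inequality gives $Z\le\sqrt{1-A^2}$.

*Part 1.* On product measures, Bhattacharyya coefficients multiply and total variation distance is subadditive.

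*Part 2.* When $b$ is fair, the shares $b_i$ are independent and fair. So $\theta'=\theta_1\cdots\theta_k$ with independent factors, and $A'=A^k$. Revealing one coordinate changes only one factor, which remains bounded by one. The bound on $Z'$ follows from $\sqrt{1-\prod_i\theta_i^2}\le\sum_i\sqrt{1-\theta_i^2}$.

*Part 3.* Let $v_i=\sqrt{1-\theta_i^2}$, so that $Z'=\mathbb E\sqrt{v_1^2+v_2^2-v_1^2v_2^2}$. The integrand is convex in each variable separately, and applying Jensen's inequality twice gives the lower bound. The integrand is also at most $v_1+v_2-v_1v_2$, because the difference of their squares is $2v_1v_2(1-v_1)(1-v_2)$. This gives the upper bound.

*Part 4.* Encode two independent fair bits, and let $Y$ be the joint observation. By the chain rule,
$$2I=I(b_1b_2;Y)+I(b_2;Y\mid b_1b_2).$$
The first term is the information of $\mathrm{split}_2$. Given $b_1b_2=1$, the second is the information of $\mathrm{copy}_2$. The case $b_1b_2=-1$ reduces to this one on multiplying the first block coordinatewise by a fixed element of $C^-$. ∎

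### A.3 Proof of Lemma 7

Write $x=X/a$, $z=aY_s$ and $\sigma=sa^2$, so that $z=\sigma x+\sqrt\sigma g$ with $g$ standard Gaussian. If $\sigma>\lambda$, then $\mathrm{sign}(z)=x$ except with probability $\ell\delta^2\le\delta$. In this case $\mathsf{Open}$ returns the product of signs that determines $b$.

Now let $\sigma\le\lambda$. Then $\|z\|_\infty\le2\lambda$ except with probability $2\ell\delta^2\le\delta/4$. The networks clip $z$ to this range. All sign vectors have the same norm, so the posterior of $x$ is proportional to its prior times $\prod_ee^{x_ez_e}$.

In constant depth, compute positive integers $U_e(\pm1)$ that equal a common multiple of $e^{\pm z_e}$ up to a factor $e^{\pm\delta/(16\ell)}$. This requires $O(\log(\ell/\delta))$ bits of $z_e$. Define
$$F(b)=\sum_{x\in C^b}\prod_eU_e(x_e).$$
In terms of the corresponding sums $F_i$ for the sub-blocks, a copy operation gives $F(b)=\prod_iF_i(b)$. A split operation gives
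$$F(b)=\tfrac12\Big[\prod_i\big(F_i(1)+F_i(-1)\big)+b\prod_i\big(F_i(1)-F_i(-1)\big)\Big].$$
So each operation takes constant depth, whatever its arity.

We can also perform $\lfloor\log_2\log_2n\rfloor$ consecutive operations of arity two at once. They combine at most $\log_2n$ sub-blocks, so the result is a sum of at most $n$ products of the values $F_i(\pm1)$. All integers involved have polynomial length. Hence $F(\pm1)$ can be computed exactly in depth $O(1+h/\log\log n)$. In parallel we compute $F^e(\pm1)$, defined in the same way with $U_e(x_e)$ replaced by $x_eU_e(x_e)$.

Let $\mathsf{Den}_e$ be $a$ times the ratio
$$\frac{(1+\pi)F^e(1)+(1-\pi)F^e(-1)}{(1+\pi)F(1)+(1-\pi)F(-1)},$$
where the ratio is rounded toward zero with error at most $\delta/4$. When no clipping occurs, replacing the exponentials by $U_e$ changes each posterior probability by a factor within $e^{\pm\delta/8}$. The total error is then at most $a\delta/2$. Clipping adds at most $2a\cdot\delta/4$ in expectation. This proves (L3).

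Let $\mathsf{Open}$ return the bit $b$ with the larger $F(b)$. Without clipping, it errs only if the true likelihood ratio of the wrong bit to the right bit is at least $1/2$. The square root of this ratio has mean $Z$, so the event has probability at most $\sqrt2Z$. For $s\ge s_+$, the total error probability is at most $\delta/\sqrt2+\delta/4<\delta$. This proves (L2). ∎

### A.4 Proof of Theorem 8

Take $\delta=2^{-Cn}$ for a large integer $C$. Set $\Lambda=\delta^{-4}$, $a_j=\Lambda^{-j/2}$ and $s_j=\lambda\Lambda^j$. Since $\lambda/\Lambda\le\delta^2$, the interval $[s_{j-1},s_j]$ contains the window of the two-coordinate lock of amplitude $a_j$. Theorem 5 gives the accuracy and the depth.

Use the schedule $u_0=0$ and $u_j=\Lambda^j$ for $1\le j\le T+1$. For $j\le T$, stage $j$ is active at $u_j$. We discard the event that some coordinate of some $g_i$ exceeds $1/(4\delta)$ in absolute value, which has probability at most $\delta$. Follow one block of stage $j$ in the units $z=a_j\widehat Y$.

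*Before its window.* At $u_{j-1}$, each coordinate has accumulated drift at most $1/\Lambda$ and noise at most $2\Lambda^{-1/2}/(4\delta)$. So $\|z\|_\infty\le\delta$. If $j\ge2$, the block has prior $0$, and its normalized posterior mean is $\tanh z$. If $j=1$, then $z=0$ and the posterior mean is zero under every prior.

Given the history, the value of $z$ at $u_j$ is therefore Gaussian with mean $O(\delta)$ and covariance $(1-O(1/\Lambda))\mathrm{Id}$, independently across blocks. We can couple it to a fresh $\zeta\sim\mathcal N(0,\mathrm{Id}_2)$ so that $z=\zeta$ except with probability $O(\delta)$. Except with probability $O(\sqrt\delta)$, we also have $\|\zeta\|_\infty\le2\lambda$, and each of $|\zeta_1|,|\zeta_2|,|\zeta_1\pm\zeta_2|$ is at least $\sqrt\delta$.

*In its window.* At $u_j$, the network reads the earlier stages from their signs and computes the prior $\pi\in\{-1,0,1\}$ of the block. The normalized posterior mean is
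$$v=(\tanh\zeta_1,\ \tanh\zeta_2)\quad\text{if }\pi=0,\qquad v=\tanh(\zeta_1+\pi\zeta_2)\,(1,\pi)\quad\text{if }\pi=\pm1 .$$
For a standard Gaussian $\zeta$, the vector $a_j\,\mathrm{sign}(v)$ has law $P^\pi$ in both cases.

On the events above, both entries of $v$ have magnitude at least $\sqrt\delta/2$, and the network computes them to within $\delta/2$. The next step adds to each coordinate a drift of magnitude at least $\Lambda\sqrt\delta/4$, with the sign of the corresponding entry of $v$. The noise is at most $\Lambda\delta/4$ and the previous value is at most $2\lambda$. So $\mathrm{sign}(z)=\mathrm{sign}(v)$ at $u_{j+1}$.

*After its window.* From $u_{j+1}$ on we have $sa_j^2>\lambda$. A step of normalized length $\tau\ge\Lambda$ adds drift $\tau\,\mathrm{sign}(z)$ and noise at most $\sqrt\tau/(4\delta)<\tau$. The signs never change again.

By induction over the stages, the final signs agree with those of an exact sample from $p_w$, except with probability $O(nT\sqrt\delta)\le2^{-n}$. ∎

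### A.5 Proof of Theorem 11

Let $\ell=2CnT^2$ for a large integer $C$. Let $q$ be a prime in $(\ell,2\ell]$, and put $\delta=e^{-Cn}$, $s_j=j/T$ and $r_j=(2j-1)\ell/(2T)$. Encode a bit $b\in\{\pm1\}\subset\mathbb F_q$ of stage $j$ as $(f(1),\dots,f(\ell))$, where $f$ is a uniform polynomial of degree at most $r_j$ with $f(0)=b$. Any $r_j$ tokens are uniform and independent of $b$. Any $r_j+1$ tokens determine $f$, and hence $b$, linearly.

By Hoeffding's inequality, fewer than $r_j$ tokens are visible at $s_{j-1}$ except with probability $e^{-\ell/(2T^2)}=\delta$. Likewise, more than $r_j$ are visible at any $s\ge s_j$ except with probability $\delta$. This gives (L1) and (L2).

Under a prior $\pi$, the exact posterior of a masked token depends on the number of visible tokens in its block.

* With fewer than $r_j$, it is uniform.
* With more than $r_j$, it is the interpolated value.
* With exactly $r_j$, it gives probability $(1+b\pi)/2$ to the value interpolated from the visible tokens and $f(0)=b$.

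Counting and Lagrange interpolation over $\mathbb F_q$ have constant-depth networks. So $\mathsf{Open}$ and an exact $\mathsf{Den}$ have constant depth. Define $\widehat m$ as in Section 4, using $\mathsf{Den}$ on every block.

The three steps in the proof of Theorem 5 use only (L1)–(L3), independence of the noise across blocks, and data processing. Applied to the indicator of $X_e=t$ for a token $t$, they give
$$\mathbb E\,\big|\widehat m_{e,t}-\Pr[X_e=t\mid Y_s]\big|\le7nT\delta .$$
The error is thus at most $\varepsilon_0=7dq\,nT\delta$.

Now couple the sampler with the one that uses exact posteriors. After $i$ steps, the exact sampler holds a sample from $p_w$ restricted to a uniformly random set of $i$ positions. This is $Y_{i/d}$ conditioned on an event of probability at least $1/(d+1)$. So the two samplers first disagree at the next step with probability at most $(d+1)\varepsilon_0$. The total is at most $d(d+1)\varepsilon_0\le2^{-n}$ for large $C$. ∎

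### A.6 Proof of Proposition 13

Clip the outputs of $\widehat m$ to $[-1,1]$, which can only reduce its error. Let $s$ be the power of two in $(1/(2d),1/d]$. Given $X$, the coordinates of $Y_s/s$ are independent, with means $X_e$ and second moments at most $1+2d$. Hence
$$\mathbb Ef(Y_s/s)=\mathbb Ef(X),\qquad\mathbb Ef(Y_s/s)^2\le V.$$
Let $\bar f$ be $f$ clipped to $[-50V,50V]$. Clipping changes the expectation by at most $0.02$.

Consider (1) with $N=O(V^2)$ equal steps on $[0,s]$. By Lemma 4, $\mathrm{TV}(Y_s,\widehat Y_N)\le1/(5000V)$. So $\mathbb E\bar f(\widehat Y_N/s)$ is within $0.04$ of $\mathbb Ef(X)$.

The density of the sampler's path with respect to Brownian motion on the grid is
$$R=\exp\sum_i\Big(\big\langle\widehat m(W_{u_i},u_i),\,W_{u_{i+1}}-W_{u_i}\big\rangle-\frac{\tau_i}2\|\widehat m(W_{u_i},u_i)\|^2\Big).$$
Conditioning on one step at a time gives $\mathbb ER^2\le e^{sd}\le e$. Thus $R\,\bar f(W_s/s)$ is an unbiased estimate of $\mathbb E\bar f(\widehat Y_N/s)$, with variance $O(V^2)$. By Chebyshev's inequality, its average over $O(V^2)$ independent Brownian paths is within $0.06$ of its mean with probability $0.9$. All the paths can be drawn before the first call to $\widehat m$. ∎
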